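# WHICH PRIORS PRESCRIBE THE SAME QUANTILE HEDGE?

Claude

*Autonomous unpublished manuscript*

An agent who does not know the return rates of the stocks maximizes the probability of a perfect hedge. The interest rate and volatility are constant, and wealth may fall behind the claim by at most a fixed number of units of the bank account. We ask when two priors on the risk premium, neither concentrated at zero, lead to the same optimal portfolio for every initial capital. For priors with bounded support, this happens at two different horizons in exactly three cases: the priors differ only in the weight of the zero premium, or are carried by the same half-line, or become rotation invariant on a common subspace after the same exponential tilt. The statement is false for a single horizon. For unbounded priors we prove it when the horizons accumulate in $(0,\infty)$. Outside the three cases, an investor's terminal wealth at two horizons therefore distinguishes between bounded priors, even if the utility function is unknown.

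*Key words and phrases.* Quantile hedging, partial information, recovery of beliefs, entire functions, heat equation.

**1. Introduction.** An agent who cannot afford to replicate a claim may instead make the probability of covering it as large as possible. This problem was studied by Kulldorff (1993), Browne (1999) and Föllmer and Leukert (1999). Karatzas (1997) and Spivak and Cvitanić (1999), hereafter [SC], solved it when the return rates are unobserved and have a known prior distribution.

Two of the explicit solutions in [SC] depend on beliefs less than one would expect. With one stock of known constant drift, the optimal portfolio uses only the sign of the risk premium, as the authors point out in their Example 2.1. With a normal prior, their formula (3.21) uses the mean and variance of the premium only through their ratio. In both cases, agents who disagree about the market trade identically, whatever their capital and horizon. We ask for which pairs of priors this can happen.

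Our main result, Theorem 4.1, is that for bounded priors agreement at just *two* horizons forces one of three situations. The first is a change in the weight of the zero premium. The others are the general forms of the two examples: one-sided priors on a line, and tilted isotropic priors. Agreement at one horizon does not force any of them.

The question amounts to comparing the level sets of two solutions of the heat equation. Solutions whose level sets stay fixed at all times were classified by Alessandrini (1990), Sakaguchi (1999) and Magnanini and Marini (2016). Kawakami and Sakaguchi (2015) obtained radial symmetry from an infinite sequence of similar level sets. In statistics, Pfanzagl (1968) characterized exponential families by the existence of uniformly most powerful tests for all sample sizes. In finance, Cuoco and Zapatero (2000) recovered beliefs and tastes from an entire consumption process. These results use infinitely many times. With two times one can neither differentiate in time nor let time tend to infinity, and we know of no earlier classification from such data.

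Section 2 reduces the problem to one about Laplace transforms. In Section 3 we show that two bounded priors which agree at one horizon are one-sided, or have ellipsoidal level sets, or have likelihood ratios that are polynomials in a common entire function. The argument uses the common right factors of Eremenko and Rubel (1996) and a growth estimate of Pólya (1926). In Section 4 we show that the polynomial structure survives at a second horizon only in the three listed situations. Section 5 treats unbounded priors, by the classical method of the all-time results. There we need infinitely many horizons, except when one prior is nondegenerate normal. Whether two horizons suffice for all unbounded priors is left open.

**2. The market model and equivalent priors.** We use the model of [SC], Section 3, with a constant interest rate $r$ and a constant invertible volatility matrix $\sigma$. Under the pricing measure $P_0$, the prices are

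$$S_0(t)=e^{rt},\qquad dS_i(t)=S_i(t)\Big[r\,dt+\sum_{j=1}^d\sigma_{ij}\,dW_0^j(t)\Big],$$

where the Brownian motion $W_0$ generates the observed filtration $\{\mathscr F(t)\}$. The agent believes that $W_0(t)=W(t)+\Theta t$, with $W$ a Brownian motion and $\Theta$ an independent risk premium of law $\mu$.

By a *prior* we always mean a probability measure $\mu\ne\delta_0$ on $\mathbb R^d$. It is *bounded* if its support is. On $\mathscr F(T)$ the agent's measure $P_\mu$ has $P_0$-density $L_\mu(T,W_0(T))$, where

$$L_\mu(t,y):=\int e^{\theta'y}\mu_t(d\theta),\qquad \mu_t(d\theta):=e^{-t\|\theta\|^2/2}\mu(d\theta).\tag{2.1}$$

This function is holomorphic on $\{\operatorname{Re}t>0\}\times\mathbb C^d$ and satisfies $\partial_tL_\mu+\frac12\Delta L_\mu=0$.

Let $C\in\mathbf L^2(\mathscr F(T),P_0)$ be a claim with price $C(\cdot)$ and replicating portfolio $\pi_C(\cdot)$. Fix $k>0$. The agent maximizes $P_\mu[X^{x,\pi}(T)\ge C]$ under the margin requirement of [SC], Remark 2.3,

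$$X^{x,\pi}(t)\ge C(t)-kS_0(t),\qquad 0\le t\le T.$$

The nontrivial initial capitals are $x=C(0)-(1-\alpha)k$ with $0<\alpha<1$.

The function $u=L_\mu(T,\cdot)$ is convex, analytic and nonconstant. Hence $\ell\mapsto P_0[u(W_0(T))>\ell]$ is a decreasing homeomorphism of $(\inf u,\infty)$ onto $(0,1)$. Let $\ell$ correspond to $\alpha$, and put

$$Y(t,y):=P_0\big[u(W_0(T))>\ell\,\big|\,W_0(t)=y\big].$$

We recall the solution of [SC], together with its uniqueness.

LEMMA 2.1. *The optimal portfolio is unique up to null sets, and equals*

$$\hat\pi(t)=\pi_C(t)+kS_0(t)(\sigma')^{-1}\nabla Y(t,W_0(t)).\tag{2.2}$$

*It covers the claim exactly on the event $\{u(W_0(T))>\ell\}$.*

PROOF. The process $\xi=1-(C(\cdot)-X^{x,\pi})/(kS_0)$ is a nonnegative $P_0$-local martingale started at $\alpha$. With $L=u(W_0(T))$,

$$E_0\big[L1_{\{\xi(T)\ge1\}}\big]\le E_0(L-\ell)^++\ell E_0\xi(T)\le E_0(L-\ell)^++\ell\alpha .$$

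Equality holds if and only if $\xi(T)=1_{\{L>\ell\}}$ a.s. In that case $\xi$ is the martingale $Y(t,W_0(t))$, and Itô's rule gives (2.2). □

DEFINITION 2.1. We write $\mu\sim_T\nu$ if the two priors give the same optimal portfolio at horizon $T$ for every $\alpha\in(0,1)$.

LEMMA 2.2. *We have $\mu\sim_T\nu$ if and only if $L_\nu(T,\cdot)=h(L_\mu(T,\cdot))$ on $\mathbb R^d$ for a strictly increasing function $h$.*

PROOF. By Lemma 2.1, $\mu\sim_T\nu$ means that sublevel sets of $L_\mu(T,\cdot)$ and $L_\nu(T,\cdot)$ with the same probability in $(0,1)$ agree almost everywhere. These sets are closed and convex with nonempty interior, so they then coincide. Matching their levels defines $h$. The converse is clear. □

In particular, the relation does not depend on $C$ or $k$.

DEFINITION 2.2. Two priors $\mu,\nu$ are *related* if one of the following holds.

(a) Their restrictions to $\mathbb R^d\setminus\{0\}$ are proportional.

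(b) Both are carried by the same half-line $\{se:s\ge0\}$.

(c) Both are carried by a linear subspace $E$, and for some $c\in E$ the measures $e^{c'\theta}\mu(d\theta)$ and $e^{c'\theta}\nu(d\theta)$ are invariant under all orthogonal maps of $E$.

PROPOSITION 2.1. *Related priors satisfy $\mu\sim_T\nu$ for every $T>0$.*

PROOF. In case (a), $L_\nu=aL_\mu+1-a$ for some $a>0$. In case (b), both functions are strictly increasing in $e'y$. In case (c), both are strictly increasing functions of the distance from $c$ to the projection of $y$ on $E$. □

REMARK 2.1. By uniqueness of Laplace transforms, $L_\mu(T,\cdot)$ is invariant under translation by $z$ exactly when $z$ is orthogonal to $\operatorname{supp}\mu$. Thus $\mu\sim_T\nu$ implies that the two supports span the same subspace. Restricting to that subspace, *we assume in all further proofs that they span $\mathbb R^d$*. The Hessians of $L_\mu$ and $L_\nu$ are then positive definite.

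If $d=1$, the function $L_\mu(T,\cdot)$ is monotone exactly when $\mu$ is carried by a half-line. In that case $\mu\sim_T\nu$ implies (b).

REMARK 2.2. We call $\mu$ *elliptical at $T$* if $L_\mu(T,y)$ is a function of $(y-c)'\Gamma(y-c)$, for some $c$ and some positive definite $\Gamma$. Equivalently, $e^{c'\theta}\mu_T(d\theta)$ is invariant under the linear maps that preserve $\theta'\Gamma^{-1}\theta$. If $\mu\sim_T\nu$, then $\nu$ is elliptical at $T$ with the same $c$ and $\Gamma$. If in addition $\Gamma$ is a multiple of the identity, then (c) holds.

**3. A single horizon.** In this section the priors are bounded, and $u=L_\mu(T,\cdot)$, $v=L_\nu(T,\cdot)$. We first note that one horizon leaves much undetermined.

EXAMPLE 3.1. *Squaring the likelihood.* Let $\nu$ be the image, under addition, of the probability measure proportional to $e^{T\theta_1'\theta_2}\mu(d\theta_1)\mu(d\theta_2)$. Then $v$ is a constant multiple of $u^2$, so $\mu\sim_T\nu$. The support of $\nu$ reaches twice as far from the origin as that of $\mu$, so (a) fails. Hence every bounded prior that is not of the kind in (b) or (c) is equivalent at $T$ to an unrelated bounded prior.

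We shall see that, ellipsoids and half-lines apart, every equivalence is algebraic in this way. For an entire function $p$, let $M(s,p)=\max_{|z|=s}|p(z)|$. We use three classical facts.

* *Pólya (1926).* There is $c_0>0$ such that $M(s,p\circ g)\ge M(c_0M(s/2,g),p)$ for all entire $p,g$ with $g(0)=0$.
* *Wiman* [Boas (1954), Chapter 3]. A nonconstant entire function $p$ of order less than $1/2$ satisfies $\limsup_{s\to\infty}\min_{|z|=s}|p(z)|=\infty$.
* *Phragmén–Lindelöf* [Boas (1954), Chapter 6]. An entire function $g$ with $\log M(s,g)=o(s)$ that is bounded on a line is constant.

LEMMA 3.1. *Let $\phi,\psi$ be nonconstant entire functions of exponential type on $\mathbb C$, bounded on the imaginary axis. Suppose that $\phi\circ j=\phi$ and $\psi\circ j=\psi$ for a biholomorphic germ $j$ that fixes $0$ and is not the identity. Then either $j(z)=-z$, or $\phi=p\circ g$ and $\psi=q\circ g$ with $p,q$ polynomials and $g$ entire.*

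PROOF. Consider the germs of injective holomorphic maps $(\mathbb C,0)\to\mathbb C^2$, modulo change of parameter. These are Weierstrass's function elements. With the maps themselves as charts, they form a union of Riemann surfaces on which both coordinates of $\mathbb C^2$ are holomorphic [Weyl (1964), Chapter I].

At each point of $\mathbb C$, the germ of $(\phi,\psi)$ factors through exactly one such element. This defines a nonconstant holomorphic map $g_0$ from $\mathbb C$ into one of the surfaces, and $g_0\circ j=g_0$. The universal cover of that surface is not the disc, by Liouville's theorem. It is not the sphere either, since it carries a nonconstant holomorphic function. It is therefore $\mathbb C$. Lifting $g_0$, we obtain entire functions $g,p,q$ with

$$\phi=p\circ g,\qquad\psi=q\circ g,\qquad g(0)=0 .$$

Moreover $g\circ j=g$, because both sides lift the same map and agree at $0$.

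If $g$ is a polynomial of degree at most two, this forces $j(z)=-z$. Otherwise $M(s/2,g)\ge c_1s^3$ for some $c_1>0$ and all large $s$. Since $\log M(s,\phi)=O(s)$, Pólya's inequality shows that $p$ has order at most $1/3$. Now $p$ is bounded on the connected set $g(i\mathbb R)$, so this set is bounded by Wiman's theorem.

If $p$ were transcendental, we would have $\log M(s,p)/\log s\to\infty$. Pólya's inequality would then give $\log M(s,g)=o(s)$, and $g$ would be constant. Hence $p$ is a polynomial, and likewise $q$. □

The next lemma is in the spirit of the classical characterizations of ellipsoids by midpoints of chords.

LEMMA 3.2. *Suppose that $d\ge2$, or that $d=1$ and $\mu$ is not carried by a half-line. Suppose also that, on every line on which $u$ attains a minimum, $u$ is symmetric about the minimizer. Then $\mu$ is elliptical at $T$.*

PROOF. The case $d=1$ is immediate, so let $d\ge2$. For unit vectors $e$, put $\chi(e)=\max\{\theta'e:\theta\in\operatorname{supp}\mu\cup\{0\}\}$. The numbers $\chi(e)$ and $\chi(-e)$ never vanish together, and the set of $e$ for which both are positive is open and nonempty.

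For such $e$, the function $u$ has a minimum on each line of direction $e$ and grows at the exponential rates $\chi(\pm e)$ at the two ends. Symmetry gives $\chi(e)=\chi(-e)$. So this open set equals the closed set $\{\chi(e)=\chi(-e)\}$, and is the whole sphere. Consequently $u$ tends to infinity along every ray and has a global minimizer.

After an affine change of variables, the minimizer is $0$ and the Hessian there is the identity. The lines through $0$ show that $u$ is even. Suppose that some homogeneous term of its Taylor series is not radial. Let $Q$ be the first one, of even degree $n\ge4$. Then

$$u(y)=F(\|y\|^2)+Q(y)+O(\|y\|^{n+1}),$$

where $F$ is a polynomial with $F'(0)=1/2$.

Take orthonormal vectors $\omega,e$. By the implicit function theorem, the minimizer on the line $\varepsilon\omega+\mathbb Re$ is $\varepsilon\omega+b(\varepsilon)e$, with $b(\varepsilon)=a\varepsilon^{n-1}+O(\varepsilon^n)$ for some $a$. Equate the values of $u$ at $\varepsilon\omega+(b(\varepsilon)\pm\varepsilon s)e$. The terms of order $\varepsilon^n$ give

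$$2as+Q(\omega+se)-Q(\omega-se)=0,\qquad s\in\mathbb R .$$

The coefficient of $s^{n-1}$ yields $\omega'\nabla Q(e)=0$. Thus $Q$ is constant on the unit sphere, a contradiction. By analyticity, $u$ is radial in the new variables. □

THEOREM 3.1. *Let $\mu\sim_T\nu$ be bounded priors whose supports span $\mathbb R^d$. Then (b) holds, or $\mu$ is elliptical at $T$, or*

$$u=p\circ G,\qquad v=q\circ G\qquad\text{on }\mathbb C^d\tag{3.1}$$

*for an entire function $G$ and nonconstant polynomials $p,q$.*

When (3.1) holds, we say that the pair is *algebraic at $T$*.

PROOF. Suppose that the first two alternatives fail. By Lemma 3.2, there is a line $y_0+\mathbb Re$ on which $u$ is minimal at $y_0$ but is not symmetric about $y_0$. The functions $\phi(z)=u(y_0+ze)$ and $\psi(z)=v(y_0+ze)$ are of exponential type and bounded on $i\mathbb R$.

Since $\phi''(0)>0$, we can write $\phi=\phi(0)+\zeta^2$, where $\zeta$ is a local coordinate that is real on $\mathbb R$. The germ $j=\zeta^{-1}(-\zeta)$ preserves $\phi$. It preserves $\psi$ too, because $\psi=h(\phi)$ on $\mathbb R$. It is not the map $z\mapsto-z$, so Lemma 3.1 provides polynomials $p,q$.

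The set $\mathscr C=\{(p(z),q(z)):z\in\mathbb C\}$ is an algebraic curve. As $v=h(u)$, the map $(u,v)$ sends the open set $\{u>\phi(0)\}\subset\mathbb R^d$ into $\mathscr C$. It therefore sends all of $\mathbb C^d$ into $\mathscr C$.

By Lüroth's theorem for polynomials, we can choose the parametrization $(p,q)$ so that $z=\varrho(p(z),q(z))$ for a rational function $\varrho$. Then $G=\varrho(u,v)$ is holomorphic and satisfies (3.1) outside a proper analytic subset of $\mathbb C^d$. Since $p(G)=u$, it is locally bounded, and so extends to an entire function. □

**4. Two horizons.** Until Theorem 4.1 we assume the following.

ASSUMPTION 4.1. The priors $\mu,\nu$ are bounded and do not satisfy (a). They are equivalent at the horizons $T$ and $T-\tau>0$, where $\tau\ne0$, and the pair is algebraic at $T$.

Let $R=\max\{\|\theta\|:\theta\in\operatorname{supp}\mu\}$, and let $K$ denote a positive constant that may change from line to line. For a standard normal vector $Z$ and real $s$, put

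$$\mathscr H_s\phi(y):=E\,\phi(y+\sqrt s\,Z).$$

When $s<0$, the root is imaginary and $\phi$ is entire. For either sign of $\tau$, (2.1) gives $L_\mu(T-\tau,\cdot)=\mathscr H_\tau L_\mu(T,\cdot)$, and likewise for $\nu$.

We first normalize (3.1). If $p$ and $q$ have equal degrees, we subtract $au$ from $v$, where $a=\lim_{u\to\infty}v/u$ is real. The difference is not constant, because (a) fails. In every case we obtain a real linear combination $w$ of $u$ and $v$ such that

$$w=q_1\circ G,\qquad n:=\deg q_1\ge1,\qquad n\ne m:=\deg p .$$

Put $\beta=n/m\neq 1$, $\tilde u=\mathscr H_\tau u$ and $\tilde w=\mathscr H_\tau w$. By Lemma 2.2 there are functions $f,\tilde f$ with

$$w=f(u),\qquad\tilde w=\tilde f(\tilde u)\qquad\text{on }\mathbb R^d .\tag{4.1}$$

Follow $G$ along a ray on which $u\to\infty$. This shows that, for large $\ell$, $f(\ell)$ is $q_1$ evaluated on a branch of $p^{-1}(\ell)$. It is therefore a convergent Laurent series in $\ell^{1/m}$. After multiplying $w$ by a real constant,

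$$f(\ell)=\ell^\beta\big(1+O(\ell^{-1/m})\big),\qquad f'(\ell)=\beta\ell^{\beta-1}\big(1+O(\ell^{-1/m})\big).\tag{4.2}$$

Moreover, on $\mathbb C^d$ we have $|w|\le K(1+|u|)^\beta$, and $w^m/u^n\to1$ as $|u|\to\infty$. We shall also use

$$|u(y+z)|\le u(y)e^{R\|z\|},\qquad y\in\mathbb R^d,\ z\in\mathbb C^d.\tag{4.3}$$

Call $\theta_*\in\operatorname{supp}\mu$ *exposed* if, for some $e$, it is the only maximizer of $\theta'e$ on the support and $\theta_*'e>0$. Points of norm $R$ are exposed.

LEMMA 4.1. *Every exposed point has norm $R$, and*

$$\lim_{\ell\to\infty}\ell^{-\beta}\tilde f(\ell)=\kappa:=\exp\big(\tfrac12\tau\beta(\beta-1)R^2\big).$$

PROOF. Let $e$ expose $\theta_*$, and let $s\to\infty$. Then $u(se)\to\infty$, and the probability measures $e^{s\theta'e}\mu_T(d\theta)/u(se)$ converge to $\delta_{\theta_*}$. Hence $u(se+z)/u(se)\to e^{\theta_*'z}$, locally uniformly on $\mathbb C^d$.

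It follows that the $m$th power of $e^{-\beta\theta_*'z}w(se+z)/u(se)^\beta$ tends to $1$ locally uniformly. The function itself tends to $1$ at $z=0$, and so everywhere, by continuity. Dominated convergence, justified by (4.3), gives

$$\frac{\tilde u(se)}{u(se)}\to e^{\tau\|\theta_*\|^2/2},\qquad\frac{\tilde w(se)}{u(se)^\beta}\to e^{\tau\beta^2\|\theta_*\|^2/2}.$$

Since $\tilde u(se)$ runs through all large values, $\ell^{-\beta}\tilde f(\ell)\to\exp(\frac12\tau\beta(\beta-1)\|\theta_*\|^2)$. The left-hand side does not depend on $\theta_*$, and $\tau\beta(\beta-1)\neq0$. □

In the next three lemmas we assume in addition that $\tau>0$ and that *the pair is also algebraic at $T-\tau$*. Then $\tilde f$ has an expansion of the same kind as $f$, and Lemma 4.1 identifies its leading term. So for some $0<\delta\le1/m$,

$$\tilde f(\ell)=\kappa\ell^\beta\big(1+O(\ell^{-\delta})\big),\qquad\tilde f'(\ell)=\kappa\beta\ell^{\beta-1}\big(1+O(\ell^{-\delta})\big).\tag{4.4}$$

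The constant $\kappa$ is the extreme value that $\mathscr H_\tau(u^\beta)/(\mathscr H_\tau u)^\beta$ can take, given $\|\nabla\log u\|\le R$. By (4.4) this value is approached very fast, which we now exploit.

LEMMA 4.2. *On $\{u\ge1\}$ we have $D:=R^2-\|\nabla\log u\|^2\le Ku^{-\delta}$.*

PROOF. On $\mathbb R^d$,

$$|w-u^\beta|\le K(1+u^{\beta-\delta}),\qquad|\tilde w-\kappa\tilde u^\beta|\le K(1+\tilde u^{\beta-\delta}),\qquad u\le\tilde u\le Ku.$$

Apply $\mathscr H_\tau$ to the first bound and use (4.3). Together with the other two bounds, this gives

$$\big|\kappa\tilde u^\beta-\mathscr H_\tau(u^\beta)\big|\le Ku^{\beta-\delta}\qquad\text{on }\{u\ge1\}.\tag{4.5}$$

We compute the left-hand side by semigroup interpolation. Let $u_s=\mathscr H_su$ and $D_s=R^2-\|\nabla\log u_s\|^2$. Then

$$(\partial_s-\tfrac12\Delta)u_s^\beta=-\tfrac12\beta(\beta-1)u_s^\beta\|\nabla\log u_s\|^2,$$

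and all derivatives of $u_s^\beta$ grow at most exponentially. Differentiating $\kappa^{s/\tau}\mathscr H_{\tau-s}(u_s^\beta)$ in $s$, we obtain

$$\kappa\tilde u^\beta-\mathscr H_\tau(u^\beta)=\tfrac12\beta(\beta-1)\int_0^\tau\kappa^{s/\tau}\,\mathscr H_{\tau-s}\big(u_s^\beta D_s\big)\,ds.\tag{4.6}$$

Next,

$$u_s(y)^2D_s(y)=\iint(R^2-\theta_1'\theta_2)\,e^{(\theta_1+\theta_2)'y}\,\mu_{T-s}(d\theta_1)\,\mu_{T-s}(d\theta_2).$$

The integrand is nonnegative and the support is bounded. Hence $(u_s^\beta D_s)(y+z)\ge K^{-1}(u^\beta D)(y)$ for $\|z\|\le1$ and $0\le s\le\tau$. The integral in (4.6) is thus at least $K^{-1}u^\beta D$, and (4.5) completes the proof. □

LEMMA 4.3. *We have $d=1$.*

PROOF. The Hessian of $\log u$ at $y$ is the covariance matrix of the probability measure $e^{\theta'y}\mu_T(d\theta)/u(y)$, whose mean is $\nabla\log u(y)$. Its trace, and hence its norm, is at most $D(y)$.

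Suppose that $d\ge2$. Take $\theta_0$ in the support with norm $R$, and $\theta_1$ in the support linearly independent of $\theta_0$. Put $e_0=\theta_0$, and choose $e_1$ with $\theta_1'e_1>\theta_0'e_1>0$. On the segment $[e_0,e_1]$ the function $e\mapsto\theta_0'e$ is positive. So there is $\varepsilon>0$ such that $u(se)\ge K^{-1}e^{\varepsilon s}$ for all $e$ on the segment and all $s\ge0$. By Lemma 4.2, as $s\to\infty$,

$$\|\nabla\log u(se_1)-\nabla\log u(se_0)\|\le Kse^{-\delta\varepsilon s}\to0.$$

However, $\nabla\log u(se_0)\to\theta_0$, whereas

$$e_1'\nabla\log u(se_1)\to\max_{\theta\in\operatorname{supp}\mu}\theta'e_1>\theta_0'e_1.$$

This is a contradiction. □

LEMMA 4.4. *If $\mu$ is not carried by a half-line, then $u$ is symmetric about some point.*

PROOF. Both ends of the support are exposed, so they are $\pm R$ by Lemma 4.1. Put $\eta=\delta R$. For large $y$, Lemma 4.2 gives

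$$\int(R-\theta)e^{\theta y}\mu_T(d\theta)=Ru(y)-u'(y)\le R^{-1}u(y)D(y)\le Ke^{(R-\eta)y}.$$

Thus $\mu_T$ has no mass in $(R-\eta,R)$, and $R$ is an isolated atom. The same holds at $-R$.

Translating $y$ tilts $\mu_T$ and preserves (4.1). We may therefore assume that both atoms of $\mu_T$ have the same mass $A$. As $y\to+\infty$,

$$u(\pm y)=Ae^{Ry}\big(1+O(e^{-\eta y})\big),\qquad\tilde u(\pm y)=Ae^{\tau R^2/2}e^{Ry}\big(1+O(e^{-\eta y})\big).$$

Let $\rho$ be $\mu_T$ minus its reflection, so that $u(y)-u(-y)=\int e^{\theta y}\rho(d\theta)$. Suppose that $\rho\ne0$. Then $\lambda:=\max\operatorname{supp}\rho<R$. Put $\gamma=(\beta-1)R\ne0$. The mean value theorem and (4.2) give, as $y\to+\infty$,

$$w(y)-w(-y)=\beta A^{\beta-1}\int e^{(\theta+\gamma)y}\rho(d\theta)+O\big(e^{(\lambda+\gamma-\eta)y}\big).$$

The remainder grows at most exponentially at $-\infty$, so $\mathscr H_\tau$ preserves its order at $+\infty$. Hence

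$$\tilde w(y)-\tilde w(-y)=\beta A^{\beta-1}\int e^{(\theta+\gamma)y+\tau(\theta+\gamma)^2/2}\rho(d\theta)+O\big(e^{(\lambda+\gamma-\eta)y}\big).$$

On the other hand, the mean value theorem and (4.4) give

$$\tilde w(y)-\tilde w(-y)=\beta A^{\beta-1}\kappa e^{\tau\gamma R/2}\int e^{(\theta+\gamma)y+\tau\theta^2/2}\rho(d\theta)+O\big(e^{(\lambda+\gamma-\eta)y}\big).$$

Since $\kappa e^{\tau\gamma R/2}=e^{\tau\gamma^2/2+\tau\gamma R}$, subtraction yields

$$\int e^{\theta y}\,e^{\tau\theta^2/2}\big(e^{\tau\gamma\theta}-e^{\tau\gamma R}\big)\rho(d\theta)=O\big(e^{(\lambda-\eta)y}\big).\tag{4.7}$$

The left-hand side is an entire function of exponential type, bounded on the imaginary axis. By the Phragmén–Lindelöf principle in two quadrants, its modulus is at most $Ke^{(\lambda-\eta)\operatorname{Re}y}$ throughout the right half-plane. By the Paley–Wiener–Schwartz theorem, the signed measure in (4.7) then vanishes to the right of $\lambda-\eta$. But its density with respect to $\rho$ is nonzero near $\lambda$, a contradiction. Thus $\rho=0$. □

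We now drop the standing assumptions and combine the lemmas.

THEOREM 4.1. *Let $\mu,\nu$ be bounded priors on $\mathbb R^d$, and let $0<T_1<T_2$. Then $\mu\sim_{T_1}\nu$ and $\mu\sim_{T_2}\nu$ if and only if $\mu$ and $\nu$ are related.*

PROOF. Sufficiency is Proposition 2.1. For necessity, suppose that (a) and (b) fail. By Theorem 3.1, at each horizon either $\mu$ is elliptical or the pair is algebraic.

If the pair is algebraic at both horizons, apply Lemmas 4.3 and 4.4 with $T=T_2$ and $\tau=T_2-T_1$. By Remarks 2.1 and 2.2, they give (c).

Otherwise $\mu$ is elliptical at one of the horizons, with some matrix $\Gamma$. The convex hull of its support is then a solid ellipsoid $\mathscr E=\{\theta'\Gamma^{-1}\theta\le\text{const}\}$. Every point of $\partial\mathscr E$ lies in the support and is exposed. By Remark 2.2, it suffices to show that $\|\theta\|$ is constant on $\partial\mathscr E$.

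If the pair is algebraic at the other horizon, this is Lemma 4.1. Suppose finally that $\mu$ is elliptical at both horizons. The two matrices are proportional, since both describe $\mathscr E$. The measures $e^{c_i'\theta}\mu_{T_i}(d\theta)$, $i=1,2$, are then invariant under the same group. Their continuous relative density

$$\exp\big((c_1-c_2)'\theta+\tfrac12(T_2-T_1)\|\theta\|^2\big)$$

is therefore invariant on the support, and constant on $\partial\mathscr E$. Multiplying its values at $\theta$ and $-\theta$ shows that $\|\theta\|$ is constant there. □

The theorem applies beyond quantile hedging. Consider an investor in the same market with a strictly concave $C^1$ utility function satisfying the Inada conditions. Under the usual integrability assumptions, the optimal terminal wealth is

$$I\big(\zeta e^{-rT}/L_\mu(T,W_0(T))\big),\tag{4.8}$$

where $I$ is the inverse of marginal utility and $\zeta>0$ [Karatzas and Zhao (2001)].

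COROLLARY 4.1. *Suppose that two investors with bounded priors have optimal terminal wealths of the form (4.8), and that these coincide at two different horizons. Then their priors are related. The utility functions may differ between the investors and between the horizons.*

PROOF. The wealth (4.8) is a continuous, strictly increasing function of $L_\mu(T,W_0(T))$. Apply Lemma 2.2 and Theorem 4.1. □

REMARK 4.1. For integer $T$, the events $\{L_\mu(T,W_0(T))>\ell\}$ are the most powerful tests of $\Theta=0$ against $\Theta\sim\mu$, based on $T$ observations from $N(\Theta,I)$. Take any family of bounded priors, not all related by (a). If uniformly most powerful tests against this family exist at all levels for two sample sizes, then by Theorem 4.1 they are one-sided $z$-tests or (possibly noncentral) chi-square tests.

**5. The case of unbounded priors.** The priors are now arbitrary, and we compensate by using more horizons. The device in the next lemma is the one used for time-invariant level surfaces; see Magnanini and Marini (2016).

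LEMMA 5.1. *Let the support of $\mu$ span $\mathbb R^d$, $d\ge2$, and put $u=L_\mu$. Let $J\subset(0,\infty)$ be an open interval, and let $v$ be a real-analytic solution of $\partial_tv+\frac12\Delta v=0$ on $J\times\mathbb R^d$. Suppose that $\nabla u$ and $\nabla v$ are everywhere linearly dependent. Then $v=au+b$ for constants $a,b$, or $e^{c'\theta}\mu(d\theta)$ is orthogonally invariant for some $c$.*

PROOF. Near a point where $\nabla u\ne0$, we can write $v=h(t,u)$ with $h(t,\ell)$ analytic. The two heat equations give

$$h_t(t,u)+\tfrac12h_{\ell\ell}(t,u)\|\nabla u\|^2=0.\tag{5.1}$$

If $h_{\ell\ell}\equiv0$, then $h_t\equiv0$. So $v=au+b$ locally, and hence globally.

Otherwise, for some fixed $t$, $\|\nabla u\|^2$ is a function of $u$ on an open set. Then $(\nabla^2u)\nabla u$ is parallel to $\nabla u$ on that set, and by analyticity on all of $\mathbb R^d$.

On $\{\nabla u\ne0\}$ let $N=\nabla u/\|\nabla u\|$. Its Jacobian $B=(I-NN')\nabla^2u/\|\nabla u\|$ is symmetric and satisfies $BN=0$. The trace $H$ of $B$ is positive, since $d\ge2$ and $\nabla^2u$ is positive definite. The identity $BN=0$ says that the integral curves of $N$ are straight. Taking its divergence gives $N'\nabla H=-\operatorname{tr}B^2$.

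Along the ray $y-sN(y)$ we thus have $dH/ds\ge H^2/d$, which forces blow-up at finite $s$. So the ray reaches a critical point of $u(t,\cdot)$. By strict convexity there is only one such point, say $c$. Hence $\nabla u(t,y)$ is parallel to $y-c$ for all $y$, and $u(t,\cdot)$ is radial about $c$. □

THEOREM 5.1. *Let $\mu,\nu$ be arbitrary priors. If the set $\{T:\mu\sim_T\nu\}$ has an accumulation point in $(0,\infty)$, then $\mu$ and $\nu$ are related. If the support of $\mu$ is not contained in a line through the origin, it also suffices that this set contain a sequence $T_n\uparrow\infty$ with $\sum1/T_n=\infty$.*

PROOF. Put $u=L_\mu$ and $v=L_\nu$. Suppose first that $d\ge2$. For fixed $y$, each minor $\partial_iu\,\partial_jv-\partial_ju\,\partial_iv$ is holomorphic in $\operatorname{Re}t>0$ and bounded in $\operatorname{Re}t\ge1$. It vanishes at every horizon of equivalence. By the identity theorem or the Blaschke condition, it vanishes identically. Lemma 5.1 and Remark 2.2 give (a) or (c).

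Now let $d=1$, and suppose that (b) fails. Let $t_0$ be the accumulation point, and choose $y_0<y_1$ with $u(t_0,y_0)=u(t_0,y_1)$. Near $(t_0,y_0)$ there is an analytic function $j$ with

$$j(t_0,y_0)=y_1,\qquad j_y<0,\qquad u(t,j(t,y))=u(t,y).$$

The identity $v(t,j(t,y))=v(t,y)$ holds at the horizons of equivalence near $t_0$, and hence for all $t$ near $t_0$. So $v=h(t,u)$ with the *same* function $h$ near $(t_0,y_0)$ and $(t_0,y_1)$.

If $h_{\ell\ell}\equiv0$, we get (a) as before. Otherwise (5.1) gives $u_y(t,j(t,y))^2=u_y(t,y)^2$ on an open set, so $j_y=-1$ there. For some $t$ and $c$, we then have $u(t,2c-y)=u(t,y)$ on an interval, and hence on $\mathbb R$. This gives (c). □

With known deterministic coefficients, the agent adds to $\pi_C$ a multiple of the growth-optimal portfolio [SC, (2.43)]. Lemma 5.1 tells us when this survives under partial information. For general criteria for mutual fund theorems, see Schachermayer, Sîrbu and Taflin (2009).

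COROLLARY 5.1. *Let the support of $\mu$ span $\mathbb R^d$, $d\ge2$, and fix one horizon $T$ and one $\alpha\in(0,1)$. Then $\hat\pi(t)-\pi_C(t)$ is almost everywhere a scalar multiple of $(\sigma')^{-1}E_\mu[\Theta\,|\,\mathscr F(t)]$ if and only if $e^{c'\theta}\mu(d\theta)$ is orthogonally invariant for some $c$.*

PROOF. The posterior mean is $\nabla\log L_\mu(t,W_0(t))$. By (2.2), the condition says that $\nabla Y$ is parallel to $\nabla L_\mu$ on $(0,T)\times\mathbb R^d$. The function $Y$ is a bounded nonconstant solution of the heat equation, so it is not affine in $L_\mu$. Lemma 5.1 gives necessity. Conversely, under invariance both functions are radial about $c$. □

EXAMPLE 5.1. *Normal priors.* Let $\mu$ be normal with mean $b$, nonsingular covariance $\Sigma$ and density $\varphi$. It is elliptical at every $T$, with $c=-\Sigma^{-1}b$ and $\Gamma^{-1}=\Sigma^{-1}+TI$.

If $\Sigma$ is a multiple of the identity, any prior equivalent to $\mu$ at one horizon satisfies (c). For Example 3.1 of [SC], in their notation, $c=-(f-r)\sigma/l^2$. This is the only feature of the prior that enters their portfolio (3.21).

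Suppose that $\Sigma$ is not a multiple of the identity, and let $\nu$ be *any* prior equivalent to $\mu$ at $T_1\ne T_2$. By Remark 2.2, the measure $\nu(d\theta)/\varphi(\theta)$ is invariant under the orthogonal groups of the two nonproportional forms $\Sigma^{-1}+T_iI$. Since $\mathfrak{so}(d)$ is a maximal subalgebra of $\mathfrak{sl}(d,\mathbb R)$, this measure is invariant under $SL(d,\mathbb R)$. Away from the origin it is therefore a multiple of Lebesgue measure, and (a) holds.

The conclusion of Theorem 4.1 thus remains true whenever one of the priors is nondegenerate normal. For general unbounded priors our proof breaks down in Lemma 3.1, where $p$ and $q$ may then be transcendental.
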